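# Minimal CTL Model Update Cannot Be Done in Exponential Time Unless EXP = NEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** CTL model update modifies a finite Kripke model $M$, possibly adding states, so that its initial state satisfies a formula $\phi$. An update is admissible if its changes are minimal under inclusion. We prove that, unless EXP = NEXP, no deterministic algorithm can always write out even one admissible update in time $2^{\mathrm{poly}(|\phi|)}\cdot\mathrm{poly}(|M|)$. This holds when $M$ has a single state and $\phi$ is a satisfiable formula over three atoms, made of a safety formula and one liveness condition. Under this assumption, minimal change is harder than constructing a model of $\phi$ from scratch. For satisfiable safety formulas, in contrast, we give an algorithm that computes an admissible update in time $2^{O(|\phi|)}\cdot\mathrm{poly}(|M|)$.

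## 1. Introduction

A model checker reports that a system violates its specification. A model updater should go on to correct the system without making unnecessary changes. Following work on transition repair by Buccafurri, Eiter, Gottlob and Leone (1999), Zhang and Ding (2008) made this task precise for Computation Tree Logic (CTL). Their updates add and remove states and transitions, and relabel states. An update is *admissible* when no update with a strictly smaller collection of changes satisfies the specification. We study the most basic demand on an updater, which is to return one admissible model of its own choosing.

### 1.1 Motivation

In propositional belief update (Winslett, 1988), minimality costs little beyond satisfiability. To update an assignment, one visits the atoms in turn and preserves each old value if the formula remains satisfiable. For CTL, satisfiability can be decided, and a model constructed, in exponential time (Emerson & Halpern, 1985). One would therefore expect an admissible update to be computable in time exponential in the formula and polynomial in the model.

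Theorem 8 of Zhang and Ding (2008) states such a bound, namely $O(2^{|\phi|}\cdot|\phi|^2\cdot(|S|+|R|)^2)$, but its argument for admissibility is only sketched. Carrillo and Rosenblueth (2014) later gave a nondeterministic algorithm that keeps the repairs of different subformulas from undoing each other. Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka (2015) repair abstractions, with a completeness guarantee for a fragment of CTL. To our knowledge, it has remained unsettled whether any algorithm meets an exponential bound for all of CTL.

Known lower bounds concern other tasks. Recognizing an admissible model is co-NP-complete (Zhang & Ding, 2008), repair by deletion is NP-complete (Attie & Saklawi, 2007), and enumerating satisfying submodels is hard (Fröhlich & Meier, 2024). In each case the input fixes the graph to be pruned. Ehlers (2011) shows that winning strategies of nearly minimum size are hard to find, but admissibility asks only for minimality under inclusion. The undecidability results for minimal models in description logics (Bonatti, Lutz, & Wolter, 2009; Di Stefano, Manière, Ortiz, & Šimkus, 2025) use a query to single out the difficult models.

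An updater can avoid all these difficulties by discarding the given system and building whichever model it finds easiest to minimize. A lower bound must therefore apply to every admissible model that the updater has time to write.

### 1.2 Contributions of This Paper

We obtain three results.

1. Unless EXP = NEXP, admissible updates cannot be computed in deterministic time $2^{\mathrm{poly}(|\phi|)}\cdot\mathrm{poly}(|M|)$ (Theorem 1 and Corollary 1). In particular, under this assumption no deterministic algorithm attains the bound quoted above. A one-state model, three atoms and one liveness condition suffice.

2. Some complexity assumption is needed. If witnesses for NEXP problems can be found in exponential time, as they can if P = NP, then so can admissible updates (Theorem 2).

3. The liveness condition is needed as well. For satisfiable safety formulas, an admissible update that retains the initial state can be computed in time $2^{O(|\phi|)}\cdot\mathrm{poly}(|M|)$ (Theorem 3).

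The main idea is to write a formula whose large models contain its small ones in disguise. Models of the formula encode solutions to a covering problem, and they may insert silent steps between the letters of the encoding. A model of feasible size that uses only large covers contains a routing network. If a small cover exists, the model built from it can be run through this network by deleting transitions. So on positive instances, no admissible model of feasible size uses only large covers.

Section 2 fixes the definitions. Section 3 constructs the formula, and Section 4 analyzes its models. Section 5 derives the complexity results, Section 6 treats safety formulas, and Section 7 lists open questions.

## 2. Preliminaries

We recall CTL and admissible updates, and then state the problem from which we reduce.

### 2.1 CTL Syntax and Semantics

A *Kripke model* $M=(S,R,L)$ has a finite set $S$ of states, a transition relation $R$ in which every state has a successor, and a labeling $L$ of states by sets of atoms. Each model has one initial state, and $M\models\phi$ means that $\phi$ holds there. Models are input and output as explicit lists, and $|M|$ is the length of the list.

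We use the standard semantics of CTL, with the release operators

$$\mathrm A[\alpha\,\mathrm R\,\beta]=\neg\mathrm E[\neg\alpha\,\mathrm U\,\neg\beta],\qquad \mathrm E[\alpha\,\mathrm R\,\beta]=\neg\mathrm A[\neg\alpha\,\mathrm U\,\neg\beta].$$

AG and EG are the cases $\alpha=\bot$. A *safety formula* is one whose negation normal form has no temporal operators other than AX, EX and release. EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}(n)}$.

### 2.2 Minimal Change for CTL Model Update

The definitions here are those of Zhang and Ding (2008). They record the initial state $s$ by a transition $(\sharp,s)$ from a dummy state, so that moving it counts as a change. With this transition included, an update $N=(S',R',L')$ of $M=(S,R,L)$ has five sets of changes:

$$D_1=R'-R,\quad D_2=R-R',\quad D_3=\{s\in S\cap S': L(s)\ne L'(s)\},\quad D_4=S'-S,\quad D_5=S-S'.$$

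**Definition 1 (Admissible update).** We write $N_1\le_M N_2$ if both of the following hold:

1. $D_i(N_1)\subseteq D_i(N_2)$ for $i=1,\dots,5$.
2. If $D_3(N_1)=D_3(N_2)$, then at each state in this set, every atom flipped by $N_1$ is flipped by $N_2$.

We write $N_1<_M N_2$ if moreover $N_2\not\le_M N_1$. A model $N\models\phi$ is an *admissible update of $M$ by $\phi$* if no $N'\models\phi$ has $N'<_M N$.

This ordering does not compare the labels of added states. One could also require two comparable updates to label their common added states alike. Our results hold under both readings: the lower bound never changes a label, and the upper bounds allow competing updates to label added states freely.

### 2.3 A Covering Problem

We use the PCP theorem for NEXP (Babai, Fortnow, & Lund, 1991; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; see Arora & Barak, 2009, Chapter 11). For every $\Lambda\in\mathrm{NEXP}$ there are a constant $q\ge1$ and a polynomial-time verifier with the following behavior. On input $\xi$ it uses $r=\mathrm{poly}(|\xi|)$ random bits to choose $q$ positions of a proof string, reads them, and accepts or rejects. If $\xi\in\Lambda$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.

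Let $\Omega=\{0,1\}^a$, and let $\mathrm{Ans}(e,u)$ be a Boolean circuit with inputs $e\in\{0,1\}^{2a}$ and $u\in\Omega$. We call $e$ a *challenge*, and say that $u$ *answers* $e$ if the circuit accepts. A *cover* is a subset of $\Omega$ containing an answer to every challenge.

**Lemma 1.** *For every $\Lambda\in\mathrm{NEXP}$ there is a rational $\varepsilon>0$ such that from $\xi$ one can compute in polynomial time a circuit $\mathrm{Ans}$ and an integer $1\le m\le2^a$ with these properties:*

1. *$\Omega$ is a cover.*
2. *If $\xi\in\Lambda$, some cover has at most $m$ elements.*
3. *If $\xi\notin\Lambda$, every cover has at least $(1+\varepsilon)m$ elements.*

**Proof:** We use the conflict graph of Feige, Goldwasser, Lovász, Safra and Szegedy (1996). Let $a=r+q$. Regard an element of $\Omega$ as a *view*, that is, a random string together with $q$ bits read. A challenge is a pair $(u,u')$ of views, possibly equal. It is a *conflict* if the verifier rejects $u$, or if the two views together assign both values to some proof position. A conflict is answered only by $u$ and $u'$. Every other challenge is answered by all views. Put $m=2^a-2^r$.

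If $\xi\in\Lambda$, there is no conflict among the $2^r$ views of an always accepted proof. The other $m$ views form a cover.

If $\xi\notin\Lambda$, consider the views outside a cover. There is no conflict among them, so they are accepting views of a single proof, and there are at most $2^{r-1}$ of them. The cover therefore has at least $m+2^{r-1}\ge(1+2^{-q-1})m$ elements. □

## 3. Encoding Covers in CTL Models

In Sections 3 and 4 we fix $\Lambda$, an input $\xi$ of length $n$, and the objects of Lemma 1. Let $k$ be the least positive integer with

$$(1+\varepsilon)^k>4(2^n+ka+2).\tag{1}$$

Then $k=O(n)$. Put $t=4m^k$, and call an element of $\Omega^k$ a *block*.

### 3.1 Records

Our models describe a machine with $K\ge2$ registers, each holding a block. We fix $K$ below. In each round the machine answers $k$ challenges and writes the resulting block into one register. The schedule has period $T=2K+1$. At time $\tau\in\{0,\dots,2K\}$ the register written is

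$$j(0)=j(2K)=1,\qquad j(\tau)=\min(\tau,2K-\tau)\quad\text{for }0<\tau<2K.$$

A *configuration* is a tuple $x=(\tau,B_0,B_1,\dots,B_K)$ of a time and $K+1$ blocks, written in binary. The all-zero configuration is $x_0$. For a block $B$, we obtain $\mathrm{next}(x,B)$ by copying $B_{j(\tau)}$ into $B_0$, replacing $B_{j(\tau)}$ by $B$, and increasing $\tau$ modulo $T$.

The *core* of $x$ is $(\tau,B_1,\dots,B_K)$. Since $B_0$ saves the overwritten block, $\mathrm{next}(x,B)$ determines the core of $x$.

**Definition 2 (Records and legal words).** A *record* is a binary word

$$0\,1\;e_1u_1\cdots e_ku_k\;x\;x'\;z$$

in which $u_i$ answers the challenge $e_i$, the field $x$ is a configuration, and $x'=\mathrm{next}(x,u_1\cdots u_k)$. The field $z$ lists the gate values of a fixed circuit, of size polynomial in $n$ and $K$, that tests these conditions.

A *legal word* is an infinite word $*w_1*w_2\cdots$ over $\{0,1,*\}$ in which every $w_i$ is a record, the $x$ field of $w_1$ is $x_0$, and the $x$ field of $w_{i+1}$ equals the $x'$ field of $w_i$.

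All records have the same length $\ell$, which is polynomial in $n$ and $K$. We take the least $K\ge2$ with

$$2^K\ge16\,T(\ell+1)\,2^{4ka}.\tag{2}$$

Both $K$ and $\ell$ are then polynomial in $n$.

Give a letter $*$ position $0$, and number the following letters $1,2,\dots$. Let $I_e$ and $I_x$ be the positions of the challenge bits and of the $x$ field in the record that follows. Because gate values are included, a polynomial-size set $\Gamma$ of clauses on positions up to $2\ell+1$ expresses two things: positions $1,\dots,\ell$ hold a record, and its $x'$ field is copied into the next $x$ field.

### 3.2 Defining the Update Formula

We use three atoms $p_0,p_1,p_*$. For $c\in\{0,1,*\}$, let

$$\mathit{mark}=p_0\vee p_1\vee p_*,\qquad \mathit{blank}=\neg\mathit{mark}\wedge\mathrm{AX}\,\neg\mathit{mark},$$

$$\mathit{sh}_c=\neg\mathit{mark}\wedge\mathrm{EX}\,p_c,\qquad \mathit{sh}=\neg\mathit{mark}\wedge\mathrm{EX}\,\mathit{mark}.$$

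States satisfying $\mathit{mark}$ are *marks*, and all other states are *wires*. A wire *shows* $c$ if it satisfies $\mathit{sh}_c$. A path of wires *spells* the sequence of letters shown along it. Deleting the transitions from a wire to marks makes the wire blank.

**Example 1.** Each record, with its opening separator, begins with $*01$. By deleting transitions to marks, we can make a path through one record spell any single letter, or nothing. A path through three records can thus be made to spell $1{*}0$, whatever the records contain.

For showing states, write $v\Rightarrow v'$ if there is a path of positive length from $v$ to $v'$ whose inner states are blank. Define

$$\Box\chi=\mathrm{AX}\,\mathrm A[\neg\mathit{blank}\ \mathrm R\ (\mathit{sh}\to\chi)],\qquad \Diamond_c=\mathrm{EX}\,\mathrm E[\mathit{sh}_c\ \mathrm R\ (\mathit{blank}\vee\mathit{sh}_c)].$$

Thus $\Box\chi$ says that all $\Rightarrow$-successors satisfy $\chi$. In the absence of blank cycles, $\Diamond_c$ says that some $\Rightarrow$-successor shows $c$.

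Suppose a clause $\gamma$ says that position $i_1$ holds $c_1$, or position $i_2$ holds $c_2$, and so on, where $i_1<i_2<\cdots$. Put

$$[\gamma]=\Box^{i_1}\bigl(\mathit{sh}_{c_1}\vee\Box^{i_2-i_1}(\mathit{sh}_{c_2}\vee\cdots)\bigr).$$

This formula fails exactly when some $\Rightarrow$-path falsifies $\gamma$.

**Definition 3 (Update formula).** The formula $\phi_\xi$ is the conjunction of:

- (F1) $\mathrm{AG}\bigl((\mathit{mark}\to\mathrm{AX}\,\mathit{mark})\wedge(\neg\mathit{mark}\to\mathrm{EX}\,\neg\mathit{mark})\wedge\bigwedge_{c\ne c'}\neg(\mathit{sh}_c\wedge\mathit{sh}_{c'})\bigr)$;
- (F2) $\mathit{sh}_*\wedge\bigwedge_{i\in I_x}\Box^i\mathit{sh}_0$;
- (F3) $\mathrm{AG}\bigl(\mathit{sh}_*\to(\bigwedge_{i=1}^{\ell}\Box^i\neg\mathit{sh}_*\wedge\Box^{\ell+1}\mathit{sh}_*\wedge\bigwedge_{\gamma\in\Gamma}[\gamma])\bigr)$;
- (F4) $\mathrm{AG}\bigl(\mathit{sh}_*\to\bigwedge_{i\in I_e}\Box^{i-1}(\Diamond_0\wedge\Diamond_1)\bigr)$;
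- (F5) $\mathrm{AG}\,\mathrm{AF}\,\mathrm{EX}\,\mathit{mark}$.

The formula is computable in polynomial time, and (F1)–(F4) are safety formulas.

**Lemma 2.** *A model satisfies $\phi_\xi$ if and only if its reachable part has the following properties.*

- *(a) Successors of marks are marks, every wire has a wire successor, no state shows two letters, and there is no cycle of blank states.*
- *(b) The initial state shows $*$, and every infinite wire path from it spells a legal word.*
- *(c) If a wire path from the initial state ends at a showing state $v$ and the next letter is a challenge bit, then $v$ has $\Rightarrow$-successors showing $0$ and showing $1$.*

**Proof:** (F1) states the first three parts of (a). Given (F1), the reachable states that falsify $\mathrm{EX}\,\mathit{mark}$ are the blank ones. Since the model is finite, (F5) then states the last part.

Assume (a). Every finite wire path from the initial state extends to an infinite one, and every infinite one spells infinitely many letters. Every reachable wire lies on such a path. By the meaning of $\Box$, $[\gamma]$ and $\Diamond_c$, the conjunction of (F2) and (F3) is then equivalent to (b). Given (b), formula (F4) is equivalent to (c). □

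A *lettered graph* is a digraph with a start vertex, in which some vertices carry a letter and the others are blank. We regard it as a Kripke model by adding three marks, each with one atom and a self-loop, and joining each lettered vertex to the corresponding mark.

**Lemma 3.** *For every cover $C$ there is a lettered graph $H_C\models\phi_\xi$ with all in-degrees and out-degrees at most $2$. If $|C|\le m$, it has at most $t^{K-1}$ vertices.*

**Proof:** Choose an answer $f(e)\in C$ for each challenge $e$. Consider the configurations $x$ each of whose blocks is zero or lies in $C^k$. For each such $x$, there are $2^{2ka}$ records $w$ that have $x$ field $x$ and satisfy $u_i=f(e_i)$ for all $i$. Form the tree of nonempty prefixes of the corresponding words $*w$, each prefix carrying its last letter.

Join each leaf to the root of the tree for its $x'$ field, and start at the root for $x_0$. To reduce in-degrees, replace the edges entering each root by a path of blank vertices leading to that root, with one leaf entering each blank vertex. This at most doubles the number of vertices. Properties (a)–(c) hold by construction.

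If $|C|\le m$, at most $2m^k$ blocks are used. By (2) and $m\le2^a$, the number of vertices is at most

$$2T(\ell+1)\,2^{2ka}(2m^k)^{K+1}\le2^{K-1}(2m^k)^{K-1}=t^{K-1}.\qquad\square$$

Taking $C=\Omega$ shows that $\phi_\xi$ is satisfiable for every $\xi$.

## 4. Semantic Properties

An arbitrary model of $\phi_\xi$ need not resemble $H_C$. Its answers may depend on the history, and its paths may merge inside records. This section finds enough structure in every model to carry out the pruning.

### 4.1 Wide Models

Let $N\models\phi_\xi$. Cut an infinite wire path from the initial state just before each state showing $*$. We call the pieces *rounds*. Each round spells $*w$ for one record $w$.

**Lemma 4.** *Let $v$ be a reachable wire. The core of the $x$ field is the same in all rounds containing $v$. If $v$ shows a letter, its position in the round is also always the same. Moreover, $v$ has no self-loop.*

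**Proof:** Consider an occurrence of $v$ on an infinite wire path from the initial state. The prefix ending at $v$ determines the current $x$ field, which is either $x_0$ or the $x'$ field of the previous round. The suffix starting at $v$ determines the $x$ field of the next round, and hence the current core. The position of a showing state is likewise determined by either part, by counting letters to the adjacent separator.

Any such prefix can be joined to any such suffix. A quantity determined by each of them separately therefore depends only on $v$.

A self-loop would give either a blank cycle or a path whose word is eventually constant. Both contradict Lemma 2. □

We may now speak of the core of a reachable wire, and of the position of a reachable showing state. States at positions $0,1,2$ show $*,0,1$ respectively.

**Definition 4 (Wide model).** For a reachable state $v$ at position $2$, let $\mathrm{Off}(v)$ be the set of blocks $u_1\cdots u_k$ that wire paths from $v$ spell in the answer fields of the current round. The model is *wide* if $|\mathrm{Off}(v)|\ge((1+\varepsilon)m)^k$ for every such $v$.

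**Proposition 1.** *If $\xi\notin\Lambda$, every model of $\phi_\xi$ is wide.*

**Proof:** We claim that from any reachable state at the position just before $e_i$, wire paths spell at least $((1+\varepsilon)m)^{k+1-i}$ different strings $u_i\cdots u_k$. The case $i=1$ is the proposition. We argue by downward induction on $i$.

By (c), every challenge $e_i$ can be spelled from the given state. By (b), it is followed by an answer. The possible values of $u_i$ therefore form a cover, so there are at least $(1+\varepsilon)m$ of them. This settles $i=k$. For $i<k$, choose one path for each value of $u_i$, and apply the induction hypothesis at the state showing its last bit. □

### 4.2 Pruning a Wide Model

Write $[t]=\{1,\dots,t\}$. Let $G$ be the digraph on $\{0,\dots,2K\}\times[t]^K$ with an edge from $(\tau,y)$ to $(\tau+1\bmod T,\,y')$ whenever $y$ and $y'$ agree outside coordinate $j(\tau)$. It is a cyclic form of the rearrangeable network of Beneš (1965), whose routing argument we include.

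**Lemma 5.** *Let $H$ be a digraph with at most $t^{K-1}$ vertices and with in-degrees and out-degrees at most $2$. Let $v_0$ be a vertex of $H$, and let $y\in[t]^K$. Then $G$ contains a subdivision of $H$ in which $v_0$ is placed at $(0,y)$.*

**Proof:** We first show that every permutation $\pi$ of $[t]^K$ is a succession of $2K-1$ permutations that change only the coordinates $1,2,\dots,K,\dots,2,1$ respectively. This is clear for $K=1$.

For larger $K$, form a bipartite multigraph on two copies of $[t]^{K-1}$. For each $s\in[t]^K$, include an edge from the last $K-1$ coordinates of $s$ to those of $\pi(s)$. The multigraph is $t$-regular, so by König's theorem it splits into $t$ perfect matchings. First replace the first coordinate of each $s$ by the number of its matching. Next, for each value of the first coordinate, apply that matching to the other coordinates, using the induction hypothesis. Finally, set the first coordinate to that of $\pi(s)$. Each step is a permutation.

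Now choose an injection $\iota$ from the vertices of $H$ to $[t]^{K-1}$ with $\iota(v_0)=(y_2,\dots,y_K)$. Place $v$ at $(0,(y_1,\iota(v)))$. Number the edges leaving each vertex by distinct elements of $\{1,2\}$, and do the same for the edges entering it. If $(v,v')$ has number $i$ at $v$ and number $i'$ at $v'$, set

$$\pi(i,\iota(v))=(i',\iota(v')).$$

This is a partial injection. Extend it to a permutation and decompose it as above.

Route the edge $(v,v')$ from the place of $v$ to $(1,(i,\iota(v)))$, then along the decomposition to $(2K,(i',\iota(v')))$, and then to the place of $v'$. All these steps are edges of $G$. Different routes are disjoint in layers $1,\dots,2K$, because the steps between those layers are permutations. □

The next proposition is the main step of the lower bound.

**Proposition 2.** *Let $\xi\in\Lambda$, and let $N$ be a wide model of $\phi_\xi$ with at most $2^{2^n}$ states. Then deleting some nonempty set of transitions, none of them a self-loop, leaves a model of $\phi_\xi$.*

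**Proof:** *Step 1: Mapping $N$ to the network.* Choose a function $h:\Omega^k\to[t]$ uniformly at random. A given value is missing from a given set $h(\mathrm{Off}(v))$ with probability at most

$$(1-1/t)^{((1+\varepsilon)m)^k}\le\exp\bigl(-(1+\varepsilon)^k/4\bigr).$$

There are at most $2^{2^n}t\le\exp(2^n+ka+2)$ pairs of a state and a value. By (1) and the union bound, some $h$ maps every $\mathrm{Off}(v)$ onto $[t]$. Fix such an $h$.

The *class* of a reachable wire $v$ with core $(\tau,B_1,\dots,B_K)$ is the vertex

$$\kappa(v)=\bigl(\tau,(h(B_1),\dots,h(B_K))\bigr)$$

of $G$. By Lemma 4 it is well defined and constant on each round. The choice of $h$ lets us steer:

> (†) Let $v$ be at position $0$, $1$ or $2$, and let $(\kappa(v),g)$ be an edge of $G$. Then some wire path from $v$ completes the current round and ends at the first state of a round of class $g$.

To see this, proceed to position $2$ and then spell a block whose hash is coordinate $j(\tau)$ of $g$.

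*Step 2: Choosing the transitions to keep.* Since $\xi\in\Lambda$, there is a cover $C$ with $|C|\le m$. The initial state of $N$ has a class of the form $(0,y)$. By Lemmas 3 and 5, $G$ contains a subdivision $H^*$ of $H_C$ with start vertex $(0,y)$. Let the subdividing vertices be blank. Then $H^*$ is a lettered graph that still satisfies (a)–(c).

Call a transition $(v,v')$ between reachable wires *allowed* if $\kappa(v)$ is a vertex of $H^*$ and one of the following holds:

- $v'$ does not show $*$;
- $(\kappa(v),\kappa(v'))$ is an edge of $H^*$.

Let $Z$ be the set of states that begin an infinite path of allowed transitions. Every vertex of $H^*$ has a successor in $H^*$. Repeated use of (†) therefore shows that $Z$ contains every state at position $0$, $1$ or $2$ whose class is in $H^*$. In particular, $Z$ contains the initial state. It also follows that the path given by (†) for an edge of $H^*$ is allowed and lies in $Z$.

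Call $v\in Z$ *selected* if it is at position $0$, $1$ or $2$ and shows the letter that $\kappa(v)$ carries in $H^*$. We obtain $N'$ by keeping, at each $v\in Z$, only

- the allowed transitions into $Z$, and
- the transitions to marks, if $v$ is selected.

States outside $Z$ are unchanged. Every state still has a successor.

*Step 3: $N'$ satisfies $\phi_\xi$.* All reachable wires of $N'$ lie in $Z$. Among them, exactly the selected ones still show a letter. The initial state is selected.

Take an infinite wire path of $N'$ from the initial state, and cut it into rounds as a path of $N$. The classes of these rounds form an infinite path of $H^*$ from its start vertex. A round whose class carries a letter contains exactly one selected state, and that state shows the letter. A round whose class is blank contains none. In $N'$, our path therefore spells the same word as the path of $H^*$. That word is legal, which proves (b). It is infinite, which excludes reachable blank cycles. The other parts of (a) are immediate.

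For (c), let a wire path of $N'$ from the initial state end at a selected state $v$, just before a challenge bit. The corresponding path of $H^*$ ends at $\kappa(v)$ and spells the same word. For either $c\in\{0,1\}$, it continues through blank vertices to a vertex $g$ carrying $c$.

Apply (†) to each edge of this continuation in turn. Then proceed within the round of class $g$ to position $1$ if $c=0$, or to position $2$ if $c=1$. The resulting path is allowed and lies in $Z$. Its last state is selected and shows $c$, and none of its inner states is selected. Thus (c) holds, and $N'\models\phi_\xi$ by Lemma 2.

*Step 4: Something was deleted.* Take a state at position $1$ in the first round of some path. It lies in $Z$ and shows $0$ in $N$, while its class carries $*$. It is not selected, so it loses its transitions to marks. Finally, every deleted transition leaves a reachable wire of $N$, so by Lemma 4 none is a self-loop. □

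The pruned model behaves like $H_C$, but it spends whole rounds of $N$ on each letter. Neither $C$ nor $h$ has to be computed, since their existence is enough to show that $N$ is not minimal.

## 5. Computational Properties

We now turn Propositions 1 and 2 into a lower bound, and then give an upper bound for all of CTL.

### 5.1 The General Lower Bound

Let $M_0$ consist of one state $s_0$, with an empty label and a self-loop.

**Theorem 1.** *Let $\Lambda\in\mathrm{NEXP}$. From an input $\xi$ of length $n$ one can compute in polynomial time a CTL formula $\phi_\xi$ with the following properties.*

1. *It is satisfiable, is false in $M_0$, and uses three atoms. It has the form $\sigma\wedge\mathrm{AG}\,\mathrm{AF}\,\mathrm{EX}\,\alpha$, where $\sigma$ is a safety formula and $\alpha$ is propositional.*
2. *Given $\xi$ and any admissible update $N$ of $M_0$ by $\phi_\xi$ with at most $2^{2^n}$ states, one can decide whether $\xi\in\Lambda$ in deterministic time $2^{\mathrm{poly}(n)}\cdot\mathrm{poly}(|N|)$.*

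**Proof:** Part 1 follows from Definition 3 and Lemma 3, together with the fact that $s_0$ shows no letter.

For part 2, we claim that $\xi\in\Lambda$ if and only if $N$ is not wide. If $\xi\notin\Lambda$, then $N$ is wide by Proposition 1. Suppose that $\xi\in\Lambda$ and $N$ is wide, and take the model $N'$ of Proposition 2. The only transition of $M_0$ is a self-loop, so all the deleted transitions belong to $D_1(N)$. Hence $D_1(N')\subsetneq D_1(N)$, while the other sets of changes and all labels are the same. So $N'<_{M_0}N$, contradicting admissibility.

It remains to test wideness. The relation $\Rightarrow$ and the positions of states are computable in polynomial time. For each state at position $2$ and each of the $2^{3ka}$ strings $e_1u_1\cdots e_ku_k$, test whether a $\Rightarrow$-path continues from that state by spelling the string. This gives all the sets $\mathrm{Off}(v)$ within the stated time. □

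**Corollary 1.** *Suppose a deterministic algorithm, given a satisfiable CTL formula $\phi$, outputs an admissible update of $M_0$ by $\phi$ in time $2^{\mathrm{poly}(|\phi|)}$. Then $\mathrm{EXP}=\mathrm{NEXP}$. It suffices that the algorithm works for formulas of the form in Theorem 1.*

**Proof:** On $\phi_\xi$ the algorithm writes at most $2^{\mathrm{poly}(n)}$ states. This is at most $2^{2^n}$ for all but finitely many inputs. Theorem 1 then places $\Lambda$ in EXP. □

The proof uses very little of Definition 1. The same conclusion holds for any exponential-time algorithm that outputs a model of $\phi$ from which no nonempty set of transitions can be deleted while leaving a model of $\phi$.

The requirement that states have successors is also inessential. If dead ends are permitted, add the safety conjunct $\mathrm{EG}\top\wedge\mathrm{AG}(\mathrm{EX}\top\wedge\mathrm{AX}\,\mathrm{EG}\top)$, which excludes reachable ones.

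### 5.2 An Upper Bound

Say that *NEXP search is easy* if, for every nondeterministic exponential-time machine, a deterministic exponential-time algorithm finds an accepting computation whenever one exists. By padding, this follows from P = NP.

**Theorem 2.** *An admissible update of $M$ by a satisfiable CTL formula $\phi$ is computable in time $2^{2^{O(|\phi|)}}\cdot\mathrm{poly}(|M|)$. If NEXP search is easy, it is computable in time $2^{\mathrm{poly}(|\phi|)}\cdot\mathrm{poly}(|M|)$.*

**Proof:** If $M\models\phi$, return $M$. Otherwise find a model $N^*\models\phi$ with the fewest transitions. All its states are reachable from its initial state $s^*$. A satisfiable formula has a model with $2^{O(|\phi|)}$ states (Emerson & Halpern, 1985), so exhaustive search finds $N^*$ in doubly exponential time. If NEXP search is easy, we can instead search for a model with at most $b$ transitions, for $b=1,2,\dots$, in exponential time overall.

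Return the disjoint union $N$ of $M$ and $N^*$, with initial state $s^*$. Let $N'\le_M N$ satisfy $\phi$. Its initial state is either that of $M$ or $s^*$. In the first case its reachable part is that of $M$, which is impossible. In the second case its reachable part is a model of $\phi$ using only transitions of $N^*$, so it uses all of them. Hence $N'$ and $N$ have the same sets of changes. □

An unconditional version of Corollary 1's lower bound would therefore prove P ≠ NP.

## 6. An Update Algorithm for Safety Formulas

We now show that without eventualities an admissible update can be found in exponential time. The algorithm minimizes a discounted count of paths. This count drops whenever a reachable transition is deleted, and it can be optimized by the linear programming method for discounted decision processes (Puterman, 1994).

### 6.1 Main Functions

Let $\phi$ be a satisfiable safety formula in negation normal form. Let $\Phi$ contain $\top$, the subformulas of $\phi$, and the formula $Q\mathrm X\,Q[\alpha\,\mathrm R\,\beta]$ for every subformula $Q[\alpha\,\mathrm R\,\beta]$, where $Q\in\{\mathrm A,\mathrm E\}$. Put $d=|\Phi|=O(|\phi|)$ and $\lambda=1/(2d)$. For a state $v$ of a model, $\mathrm{tp}(v)$ is the set of formulas of $\Phi$ true at $v$.

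**Local conditions.** As in the usual tableau construction, call $\Theta\subseteq\Phi$ *coherent* if:

- it contains $\top$, and contains neither $\bot$ nor complementary literals;
- it contains both parts of each of its conjunctions, and a part of each of its disjunctions;
- with $Q[\alpha\,\mathrm R\,\beta]$ it contains $\beta$, and also $\alpha$ or $Q\mathrm X\,Q[\alpha\,\mathrm R\,\beta]$.

Put $\mathcal A_\Theta=\{\alpha:\mathrm{AX}\,\alpha\in\Theta\}$ and $\mathcal E_\Theta=\{\alpha:\mathrm{EX}\,\alpha\in\Theta\}\cup\{\top\}$.

An assignment of subsets of $\Phi$ to states is *sound at $v$* if the set $\Theta$ assigned to $v$ is coherent, its literals are true at $v$, every successor's set includes $\mathcal A_\Theta$, and every member of $\mathcal E_\Theta$ is in some successor's set. The assignment $\mathrm{tp}$ is sound everywhere. Conversely, by induction on formulas, an assignment that is sound everywhere assigns only true formulas.

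Starting from all coherent sets, repeatedly discard a set $\Theta$ if, for some $\alpha\in\mathcal E_\Theta$, no remaining set includes $\mathcal A_\Theta\cup\{\alpha\}$. Let $\mathcal T$ be the sets that remain. Every set $\mathrm{tp}(v)$, in any model, belongs to $\mathcal T$.

**Constructing the new states.** A pair $(\mathcal A,\mathcal E)$ of subsets of $\Phi$ is *servable* if, for every $\alpha\in\mathcal E$, some member of $\mathcal T$ includes $\mathcal A\cup\{\alpha\}$. Introduce a variable $W(\mathcal A,\mathcal E)\ge0$ for each servable pair. For $\Theta\in\mathcal T$, abbreviate $V(\Theta)=1+\lambda W(\mathcal A_\Theta,\mathcal E_\Theta)$. Maximize the sum of the variables subject to $W(\mathcal A,\emptyset)=0$ and

$$W(\mathcal A,\mathcal E)\le V(\Theta)+W(\mathcal A,\mathcal E-\Theta)\qquad(\Theta\in\mathcal T,\ \mathcal A\subseteq\Theta,\ \Theta\cap\mathcal E\ne\emptyset).\tag{3}$$

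The zero vector is feasible. Applying (3) at most $d$ times gives $W_{\max}\le d(1+\lambda W_{\max})$, so the program is bounded. Fix an optimal solution.

For each servable pair with $\mathcal E\ne\emptyset$, some $\Theta$ makes (3) an equality, since otherwise that variable could be increased. Choose one, and define

$$\mathrm{Succ}(\mathcal A,\emptyset)=\emptyset,\qquad\mathrm{Succ}(\mathcal A,\mathcal E)=\{\Theta\}\cup\mathrm{Succ}(\mathcal A,\mathcal E-\Theta).$$

The sets chosen in this recursion are distinct. Each includes $\mathcal A$, together they include $\mathcal E$, and their $V$-values sum to $W(\mathcal A,\mathcal E)$.

Let $J$ be the model with state set $\mathcal T$, in which $\Theta$ is labeled by the atoms it contains and has successor set $\mathrm{Succ}(\mathcal A_\Theta,\mathcal E_\Theta)$. Assigning each state to itself is sound everywhere in $J$.

The *weight* of a state $v$ in a model $N$ is

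$$w_N(v)=\sum_{i\ge0}\lambda^i\cdot(\text{number of paths of length }i\text{ from }v)\in[1,\infty].$$

It satisfies $w_N(v)=1+\lambda\sum_{v\to v'}w_N(v')$. The nonnegative function $V$ satisfies the same equations on $J$, so induction on partial sums gives $w_J\le V$.

**Lemma 6.** *Let $P$ be a set of states of any model $N$. Suppose that every state in $P$ satisfies $\mathcal A$, and every formula in $\mathcal E$ holds at some state in $P$. Then $(\mathcal A,\mathcal E)$ is servable and $W(\mathcal A,\mathcal E)\le\sum_{v\in P}w_N(v)$.*

**Proof:** The sets $\mathrm{tp}(v)$ witness servability. Repeated use of (3) gives a subset $P'\subseteq P$ with

$$|P'|\le d\qquad\text{and}\qquad W(\mathcal A,\mathcal E)\le\sum_{v\in P'}V(\mathrm{tp}(v)).\tag{4}$$

It remains to show $V(\mathrm{tp}(v))\le w_N(v)$. Let $\delta\ge0$ be least such that $V(\mathrm{tp}(v))\le w_N(v)+\delta$ for all states $v$. Apply (4) to the successors of $v$ and the pair $(\mathcal A_{\mathrm{tp}(v)},\mathcal E_{\mathrm{tp}(v)})$. This gives

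$$V(\mathrm{tp}(v))\le1+\lambda\sum_{v'\in P'}\bigl(w_N(v')+\delta\bigr)\le w_N(v)+\delta/2.$$

Hence $\delta=0$. □

**Updating the given model.** Let $M$ have initial state $s_0$, and let $\Theta$ be a coherent set containing $\phi$. Consider the assignments on $M$ that give $\Theta$ to $s_0$ and are sound at all other states. One of them gives $\{\top\}$ to all other states, and they are closed under union. So there is a greatest one, $\mathrm{Val}_\Theta$. It is computed in polynomial time by starting from $\Phi$ at each state other than $s_0$ and removing formulas that violate the local conditions. Define

$$\mathrm{Keep}_\Theta=\{s:(s_0,s)\in R,\ \mathcal A_\Theta\subseteq\mathrm{Val}_\Theta(s)\},\qquad\mathrm{Rest}_\Theta=\mathcal E_\Theta-\bigcup_{s\in\mathrm{Keep}_\Theta}\mathrm{Val}_\Theta(s).$$

Call $\Theta$ a *candidate* if $(\mathcal A_\Theta,\mathrm{Rest}_\Theta)$ is servable. A candidate defines an update $M_\Theta$ with initial state $s_0$:

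1. At $s_0$, flip exactly the atoms needed to make the literals of $\Theta$ true.
2. Remove the transitions from $s_0$ to states outside $\mathrm{Keep}_\Theta$.
3. Add transitions from $s_0$ to $\mathrm{Succ}(\mathcal A_\Theta,\mathrm{Rest}_\Theta)$, together with the part of $J$ reachable from that set. These states are new.

The *score* of $\Theta$ is the triple consisting of the number of flipped atoms, the number of removed transitions, and $W(\mathcal A_\Theta,\mathrm{Rest}_\Theta)$.

```
algorithm SafetyUpdate(M, φ)
input:  a Kripke model M and a satisfiable safety formula φ
output: an admissible update of M by φ
01  compute the surviving coherent sets;
02  solve the linear program (3) and construct J;
03  compute all candidates and their scores;
04  choose a candidate Θ with lexicographically least score;
05  return M_Θ;
```

**Theorem 3.** *For every Kripke model $M$ and satisfiable safety formula $\phi$, SafetyUpdate returns an admissible update of $M$ by $\phi$ with the same initial state. It runs in time $2^{O(|\phi|)}\cdot\mathrm{poly}(|M|)$.*

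**Proof:** A candidate exists: take $\mathrm{tp}(v)$ for a state $v$ satisfying $\phi$ in any model. For every candidate $\Theta$, assign $\mathrm{Val}_\Theta$ to the old states of $M_\Theta$, and assign each new state to itself. This assignment is sound everywhere. In particular every state has a successor, and $M_\Theta\models\phi$.

Let $\Theta$ be the chosen candidate, and let $N\le_M M_\Theta$ satisfy $\phi$. Then $N$ has initial state $s_0$. It agrees with $M$ on the labels and outgoing transitions of all other old states. Its flipped atoms, removed transitions and added transitions are subsets of those of $M_\Theta$.

Put $\Theta'=\mathrm{tp}_N(s_0)$. The restriction of $\mathrm{tp}_N$ to old states is sound in $M$ away from $s_0$, so it is contained in $\mathrm{Val}_{\Theta'}$. Every old successor of $s_0$ in $N$ therefore belongs to $\mathrm{Keep}_{\Theta'}$. It follows that every formula of $\mathrm{Rest}_{\Theta'}$ holds at a new successor of $s_0$ in $N$.

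Let $P$ be the set of these new successors, and let $P_\Theta=\mathrm{Succ}(\mathcal A_\Theta,\mathrm{Rest}_\Theta)\supseteq P$. By Lemma 6, $\Theta'$ is a candidate, and

$$W(\mathcal A_{\Theta'},\mathrm{Rest}_{\Theta'})\le\sum_{v\in P}w_N(v)\le\sum_{v\in P_\Theta}w_J(v)\le W(\mathcal A_\Theta,\mathrm{Rest}_\Theta).\tag{5}$$

Moreover, $M_{\Theta'}$ flips only atoms that $N$ flips, and removes only transitions that $N$ removes. The score of $\Theta'$ is thus at most that of $\Theta$ in every coordinate. By the choice of $\Theta$, the scores are equal.

Consequently $N$ flips the same atoms and removes the same transitions as $M_\Theta$, and the two sums in (5) are equal and finite. Every transition added by $M_\Theta$ lies on a path from $s_0$ through new states. Omitting one would make the first sum strictly smaller than the second. So $N$ has all the added transitions, and hence all the added states. Therefore $M_\Theta\le_M N$, and $M_\Theta$ is admissible.

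The linear program has size $2^{O(d)}$ and is solvable in time polynomial in that size (Khachiyan, 1979). There are at most $2^d$ sets $\Theta$ to examine, and each $\mathrm{Val}_\Theta$ takes polynomial time. □

### 6.2 Discussions

The weight argument fails in the presence of liveness because the least weight need not be attained. For example, every model of $\mathrm{AG}\,\mathrm{AF}(\mathrm{EX}\,p\wedge\mathrm{EX}\,\neg p)$ branches, but the first branching can be postponed as long as one likes. The weights approach $1/(1-\lambda)$ without reaching it. Proposition 2 uses the same freedom to postpone, and shows that, unless EXP = NEXP, no other method gives an exponential bound either.

Theorems 2 and 3 guarantee admissibility and nothing more. Their updates may make much of the original system unreachable, which Definition 1 permits. The lower bound applies equally to any stricter criterion that selects among admissible models, provided that it selects at least one.

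## 7. Concluding Remarks

We have shown that producing one admissible CTL update is beyond deterministic exponential time unless EXP = NEXP, although satisfiable safety formulas admit such a bound. A single liveness conjunct separates the two cases. Three questions remain.

- *Intermediate fragments.* Our liveness conjunct has the form $\mathrm{AG}\,\mathrm{AF}\,\mathrm{EX}\,\alpha$. We do not know whether the lower bound survives when all liveness conjuncts have the form $\mathrm{AG}\,\mathrm{EF}\,\alpha$.

- *Many initial states.* For a fixed formula and one initial state, Theorem 2 gives polynomial time. Its construction does not apply when unboundedly many initial states must all be retained.

- *Search and decision.* An exponential-time updater exists if NEXP search is easy, and only if EXP = NEXP. We have not shown that it is equivalent to either condition.
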